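# A short proof of the linear sampling rate for consistent generalized sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poon proved that $\ell^1$ minimization, constrained by the $M$ Fourier samples of lowest frequency, recovers a summable sequence of wavelet coefficients with an $\ell^1$ error of at most six times its tail beyond index $N$. Her theorem concerns compactly supported orthonormal wavelets whose Fourier transforms decay like $|\omega|^{-\alpha}$. It takes $M$ of order $N^{1+1/(2\alpha-1)}$ when $\alpha\ge1$, and of order $N$ when $\alpha\geq 3/2$ and two derivatives of the transforms decay at the same rate.

We prove both statements by one short argument, which averages translates of a null vector against the Fejér kernel. The argument gives more: $M$ of order $N$ suffices under the decay $|\omega|^{-1}$ alone, for every real sampling density up to and including the Nyquist value. This covers all Daubechies wavelets, including the Haar wavelet.

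**Keywords:** Generalized sampling, Wavelets, Fejér kernel, Null space property

**MSC:** 94A20, 42C40, 42A10

## 1 Introduction

By the Shannon–Nyquist theorem, a compactly supported function in $L^2(\mathbb R)$ is determined by sufficiently dense equispaced samples of its Fourier transform. When only finitely many samples are known, the truncated Fourier series may be a poor approximation, even for a function that is well described by a few wavelets. One would then like to compute wavelet coefficients from the Fourier data.

This is an instance of generalized sampling: $f$ is measured against one orthonormal system $\{s_l\}$ and reconstructed in another, $\{w_n\}$. The basic question is how many measurements $M$ are needed to resolve the first $N$ coefficients.

### 1.1 Earlier approaches to generalized sampling

The consistent reconstructions of Unser and Aldroubi [14] and Eldar [11] reproduce the data exactly, but with $M=N$ they can be unstable. Adcock and Hansen [4] obtained stability by taking $M>N$ and solving a least squares problem, at the price of consistency. For Fourier samples and compactly supported wavelets, their method needs only $M=\mathcal O(N)$, as shown by Adcock, Hansen and Poon [5].

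Poon [13] retained consistency by choosing, among all coefficient sequences that fit the data, one of least $\ell^1$ norm. She proved convergence for general orthonormal systems [13, Theorem 2.2]. Her main result [13, Theorem 2.3] gives rates in the Fourier–wavelet case. Its proof constructs a dual certificate by inverting a truncated Gram matrix. The linear rate then rests on estimates for exponential sums, obtained by splitting frequencies into residue classes and summing by parts twice. These steps use a rational sampling density, strict oversampling, and bounds on two derivatives of the Fourier transforms.

### 1.2 Main results and overview

We show that $M=\mathcal O(N)$ suffices whenever the scaling function and wavelet are compactly supported and their Fourier transforms are $\mathcal O(1/|\omega|)$ (Theorem 2.2). Both parts of Poon's main theorem follow, with the same error constant $6$ (Corollary 2.3).

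The idea is as follows. The difference $g$ of two functions with the same samples has no low frequencies, so its Fejér mean vanishes. Hence $g$ is an average of the differences $g-g(\cdot-t)$, with $|t|$ typically of size $1/M$. Such a difference has little $\ell^1$ mass on the first $N$ wavelets when $N|t|$ is small. The same is therefore true of $g$, and this is the condition under which $\ell^1$ minimization succeeds.

Section 2 states the results, and Section 3 relates the method to the balancing property. Sections 4 and 5 contain the proofs, which use no result of [13].

### 1.3 Related works

The reduction in Section 4.1 is the standard null space argument of compressed sensing; see [8] and [12, Chapter 4]. Deducing $\ell^1$ recovery from a concentration inequality, and proving that inequality with a convolution kernel, goes back to Logan and to Donoho and Logan [10]. Abreu and Speckbacher [1] formulate this as a Schur-type test and apply it to the continuous wavelet transform. The estimate that we use for the Fejér kernel is the one behind Bernstein's classical theorem on Fejér means of Hölder functions [15, Chapter III].

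Other work on infinite-dimensional $\ell^1$ minimization treats multilevel random sampling [6], weighted norms [3] and pointwise data [2]. We know of no earlier proof of Poon's theorem by the present route, nor of the linear rate for her scheme under the decay $|\omega|^{-1}$ alone.

### 1.4 Notation

Let $\{s_l\}_{l\in\mathbb N}$ and $\{w_n\}_{n\in\mathbb N}$ be orthonormal systems in a Hilbert space $\mathcal H$ with norm $\|\cdot\|$. Their closed spans are $\mathcal S$ and $\mathcal W$, and we assume $\mathcal W\subseteq\mathcal S$. Write $Q_M$ for the orthogonal projection onto $\operatorname{span}\{s_1,\dots,s_M\}$, and $U$ for the matrix with entries $u_{ln}=\langle w_n,s_l\rangle$. The projection $P_{[N]}$ keeps the first $N$ entries of a sequence, and $P_{[N]}^\perp=I-P_{[N]}$. For $h\in\ell^1(\mathbb N)$, the series $g=\sum_n h_nw_n$ converges absolutely in $\mathcal H$, and

$$P_{[M]}Uh=0\quad\Longleftrightarrow\quad Q_Mg=0. \tag{1.1}$$

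## 2 The consistent scheme

Let $f=\sum_n x_nw_n$ with $x\in\ell^1(\mathbb N)$. The scheme of [13] returns $\sum_n\xi_nw_n$, where $\xi$ solves

$$\min_{\eta\in\ell^1(\mathbb N)}\|\eta\|_{\ell^1}\quad\text{subject to}\quad P_{[M]}U\eta=P_{[M]}Ux. \tag{2.1}$$

Solutions exist by weak-* compactness, because the rows of $U$ lie in $c_0$. Since $\|f-\sum_n\xi_nw_n\|\le\|\xi-x\|_{\ell^1}$, the bounds below also control the error in $\mathcal H$.

### 2.1 Convergence for general systems

We first record Poon's convergence theorem [13, Theorem 2.2].

**Theorem 2.1.** *In the setting of Section 1.4, for every $N\in\mathbb N$ there is an $m_0$ with the following property. For all $M\ge m_0$ and $x\in\ell^1(\mathbb N)$, every solution $\xi$ of (2.1) satisfies*

$$\|\xi-x\|_{\ell^1}\le 6\,\|P_{[N]}^\perp x\|_{\ell^1}. \tag{2.2}$$

### 2.2 Wavelet coefficients from Fourier samples

Now let $\mathcal H=L^2(\mathbb R)$ and $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$. We use the spaces of [13, Section 2.3].

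**The wavelet reconstruction space.** Let $\phi$ and $\psi$ be the orthonormal scaling function and wavelet of a multiresolution analysis, both with support $[0,a]$, where $a\ge1$. Among the functions

$$\phi_k=\phi(\cdot-k),\qquad \psi_{j,k}=2^{j/2}\psi(2^j\cdot-k),\qquad j\ge0,\ k\in\mathbb Z,$$

keep those for which the interior of the support meets $[0,a]$. List them as $w_1,w_2,\dots$, with the scaling functions first and then the wavelets by increasing $j$. The *level* $j_n$ of $w_n$ is $0$ if $w_n=\phi_k$, and $j$ if $w_n=\psi_{j,k}$.

A wavelet of level $j$ is preceded by $\phi_0$ and by every $\psi_{i,k}$ with $0\le i<j$ and $0\le k<2^i$. These are $2^j$ functions, so

$$2^{j_n}\le n\qquad\text{for all } n. \tag{2.3}$$

**The Fourier sampling space.** Let $[-T_1,T_2]$ contain the supports of all the $w_n$, and let the sampling density satisfy $0<\epsilon\le1/(T_1+T_2)$. The interval

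$$J=\frac{1}{\epsilon(T_1+T_2)}\,[-T_1,T_2]$$

has length $1/\epsilon$ and contains $[-T_1,T_2]$. The functions $s_l=\sqrt\epsilon\,e^{2\pi i\epsilon l\,\cdot}\chi_J$, $l\in\mathbb Z$, form an orthonormal basis of $\mathcal S=L^2(J)$. We order them as $l=0,-1,1,-2,2,\dots$, so that the first $M$ samples are those with $-\lfloor M/2\rfloor\le l\le\lceil M/2\rceil-1$.

**Theorem 2.2.** *In this setting, with any real $\epsilon\in(0,1/(T_1+T_2)]$, suppose that*

$$|\hat\phi(\omega)|\le \frac B{|\omega|},\qquad |\hat\psi(\omega)|\le\frac B{|\omega|},\qquad \omega\neq0. \tag{2.4}$$

*If $M,N\in\mathbb N$ satisfy*

$$M\ge(600\,aB)^2\,\epsilon^{-1}N,$$

*then (2.2) holds for every $x\in\ell^1(\mathbb N)$ and every solution $\xi$ of (2.1).*

**Corollary 2.3** (Poon [13, Theorem 2.3]). *In the same setting, there is a constant $C$, independent of $N$ and $x$, such that every solution of (2.1) satisfies (2.2) in each of the following cases.*

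*(i) For some $A>0$ and $\alpha\ge1$, we have $|\hat\phi(\omega)|\le A(1+|\omega|)^{-\alpha}$ on $\mathbb R$, and $M\ge C N^{1+1/(2\alpha-1)}$.*

*(ii) For some $A>0$ and $\alpha\ge3/2$, we have $|\hat\phi^{(k)}(\omega)|,\,|\hat\psi^{(k)}(\omega)|\le A(1+|\omega|)^{-\alpha}$ on $\mathbb R$ for $k=0,1,2$, and $M\ge CN$.*

**Remark 2.1.** In [13] it is also assumed that $\epsilon$ is rational and strictly less than $1/(T_1+T_2)$. Remark 2.1 there suggests that these restrictions are unnecessary, and Theorem 2.2 confirms this. We have not optimized the number $600$.

### 2.3 Discussion

**Daubechies wavelets.** The Haar system satisfies (2.4) with $B=4$. For each Daubechies system with at least two vanishing moments, $\hat\phi$ and $\hat\psi$ are $\mathcal O((1+|\omega|)^{-\alpha})$ for some $\alpha>1$ [9, Section 7.1]. Theorem 2.2 therefore gives a linear rate for the spaces of Section 2.2 built from any Daubechies wavelet. In [13, Section 2.4] this rate is deduced for seven or more vanishing moments, and is suggested for the remaining cases on numerical evidence.

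**Optimality of the order.** If $M<N$, some nonzero $x$ supported in $\{1,\dots,N\}$ has $P_{[M]}Ux=0$. Then $\xi=0$ and (2.2) fails. So the order $N$ cannot be lowered.

## 3 Links with compressed sensing

The proof in [13] passes through $\ell^\infty\to\ell^\infty$ bounds for

$$P_{[N]}U^*P_{[M]}UP_{[N]}-P_{[N]}\qquad\text{and}\qquad P_{[N]}^\perp U^*P_{[M]}UP_{[N]}.$$

These are the operators in the balancing property of infinite-dimensional compressed sensing [7]. The sharp cutoff $P_{[M]}$ in them is convolution with the Dirichlet kernel, which decays slowly.

A null vector, however, is annihilated by every Fourier multiplier supported on the sampled frequencies. We are thus free to use one with a positive, concentrated kernel, and this is what shortens the proof. The balancing estimates of [13] have separate uses in random subsampling. We neither use nor reprove them.

## 4 Proofs for general systems

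### 4.1 A null space condition for stability

**Proposition 4.1.** *Suppose that*

$$\|P_{[N]}h\|_{\ell^1}\le\tfrac13\|h\|_{\ell^1}\quad\text{for all } h\in\ell^1(\mathbb N)\text{ with }P_{[M]}Uh=0. \tag{4.1}$$

*Then (2.2) holds for every $x\in\ell^1(\mathbb N)$ and every solution $\xi$ of (2.1).*

*Proof.* Put $P=P_{[N]}$ and $h=\xi-x$, so that $P_{[M]}Uh=0$. By minimality,

$$\|x\|_{\ell^1}\ge\|x+h\|_{\ell^1}\ge\|Px\|_{\ell^1}-\|Ph\|_{\ell^1}+\|P^\perp h\|_{\ell^1}-\|P^\perp x\|_{\ell^1}.$$

Rearranging gives $2\|P^\perp x\|_{\ell^1}\ge\|h\|_{\ell^1}-2\|Ph\|_{\ell^1}\ge\frac13\|h\|_{\ell^1}$. ∎

### 4.2 Proof of Theorem 2.1

Let $P_{[M]}Uh=0$ and $g=\sum_nh_nw_n$. By (1.1), $h_n=\langle g,w_n-Q_Mw_n\rangle$. As $\|g\|\le\|h\|_{\ell^1}$,

$$\|P_{[N]}h\|_{\ell^1}\le\|h\|_{\ell^1}\sum_{n\le N}\|w_n-Q_Mw_n\|.$$

The sum tends to $0$ as $M\to\infty$, because $\mathcal W\subseteq\mathcal S$. So (4.1) holds for all large $M$. ∎

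## 5 Proof of Theorem 2.2

We work in $L^2(J)$ and identify the endpoints of $J$. For $|t|\le1/(2\epsilon)$, let $\tau_tg=g(\cdot-t)$ be translation modulo $1/\epsilon$, and put $D_t=I-\tau_t$. Then

$$D_t^*=D_{-t},\qquad \langle\tau_tg,s_l\rangle=e^{-2\pi i\epsilon lt}\langle g,s_l\rangle.$$

### 5.1 Preliminary results

**Lemma 5.1.** *Assume (2.4). For all $q,N\in\mathbb N$ and $|t|\le 1/(2\epsilon)$,*

$$\|D_tw_q\|\le B\sqrt{2^{j_q}|t|} \tag{5.1}$$

*and*

$$\sum_{n\le N}|\langle D_tw_q,w_n\rangle|\le70\,aB\sqrt{N|t|}. \tag{5.2}$$

*Proof.* Write $p=j_q$. By (2.4) and scaling, $|\hat w_q(\omega)|\le B2^{p/2}/|\omega|$. Also $\langle w_q,s_l\rangle=\sqrt\epsilon\,\hat w_q(2\pi\epsilon l)$, since $w_q$ is supported in $J$. Let $E\subset J$ be an interval of length $|t|$. For $l\ne0$,

$$|\langle D_tw_q,s_l\rangle|\le B2^{p/2}\sqrt\epsilon\,\frac{|1-e^{-2\pi i\epsilon lt}|}{2\pi\epsilon|l|}=B2^{p/2}|\langle\chi_E,s_l\rangle|.$$

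For $l=0$ the left side vanishes. Parseval's identity now gives (5.1).

For (5.2), we count the nonzero terms. The function $D_tw_q$ is supported in at most three subintervals of $J$, each of length at most $a2^{-p}$: one for $w_q$, and at most two for $\tau_tw_q$. Each of them meets $2^{-j}[k,k+a]$ for at most $a2^{j-p}+a+1$ integers $k$. Each pair $(j,k)$ corresponds to at most two of the $w_n$. Hence level $j$ contributes at most

$$18a\max\{1,2^{j-p}\}$$

nonzero terms. By (2.3), only levels with $2^j\le N$ occur.

*Levels $j\ge p$.* Together these contribute at most $18a\sum_{2^j\le N}2^{j-p}\le36aN2^{-p}$ nonzero terms. By the Cauchy–Schwarz and Bessel inequalities and (5.1), their sum is at most

$$\sqrt{36aN2^{-p}}\;\|D_tw_q\|\le6aB\sqrt{N|t|}.$$

*Levels $j<p$.* Here we move the difference onto $w_n$. By (5.1), a term of level $j$ satisfies

$$|\langle D_tw_q,w_n\rangle|=|\langle w_q,D_{-t}w_n\rangle|\le B\sqrt{2^j|t|}.$$

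The sum over these levels is therefore at most

$$18aB\sqrt{|t|}\sum_{2^j\le N}2^{j/2}\le18(2+\sqrt2)\,aB\sqrt{N|t|}.$$

Since $6+18(2+\sqrt2)<70$, this proves (5.2). ∎

### 5.2 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Put $m=\lceil M/2\rceil$ and $r=1/(\epsilon m)$. All frequencies $|l|<m$ are sampled. Consider the Fejér kernel

$$F(t)=\epsilon\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{2\pi i\epsilon lt}=\frac\epsilon m\Big(\frac{\sin\pi m\epsilon t}{\sin\pi\epsilon t}\Big)^2,\qquad |t|\le\frac1{2\epsilon}.$$

Integrals involving $F$ are over this range. We have $F\ge0$ and $\int F=1$. Moreover $F(t)\le r/(4t^2)$, because $|\sin\pi\epsilon t|\ge2\epsilon|t|$. Splitting at $|t|=r$ gives

$$\int F(t)\sqrt{|t|}\,dt\le\sqrt r+\frac r2\int_r^\infty t^{-3/2}\,dt=2\sqrt r. \tag{5.3}$$

Let $h\in\ell^1(\mathbb N)$ satisfy $P_{[M]}Uh=0$, and put $g=\sum_qh_qw_q$. By (1.1), the Fejér mean of $g$ vanishes:

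$$\int F(t)\,\tau_tg\,dt=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\langle g,s_l\rangle s_l=0.$$

Thus $g=\int F(t)D_tg\,dt$, and so

$$h_n=\langle g,w_n\rangle=\int F(t)\sum_qh_q\langle D_tw_q,w_n\rangle\,dt.$$

Take absolute values and sum over $n\le N$. By (5.2), (5.3) and $r\le2/(\epsilon M)$,

$$\|P_{[N]}h\|_{\ell^1}\le140\,aB\sqrt{Nr}\;\|h\|_{\ell^1}\le200\,aB\sqrt{\frac N{\epsilon M}}\;\|h\|_{\ell^1}.$$

For $M\ge(600aB)^2\epsilon^{-1}N$ this gives (4.1), and Proposition 4.1 applies. ∎

*Proof of Corollary 2.3.* In both cases $|\hat\phi(\omega)|\le A/|\omega|$. The two-scale relation of an orthonormal multiresolution analysis reads $\hat\psi(2\omega)=m_1(\omega)\hat\phi(\omega)$, with $|m_1(\omega)|^2+|m_1(\omega+\pi)|^2=1$ [9, Section 5.1]. Hence (2.4) holds with $B=2A$. In both cases $M\ge CN$, so Theorem 2.2 applies with any $C\ge(1200aA)^2/\epsilon$. Since $a\le1/\epsilon$, one can choose $C$ in terms of $A$ and $\epsilon$ alone. ∎

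## 6 Concluding remarks

The proof of Theorem 2.2 uses three properties of the reconstruction system: orthonormality, the dyadic arrangement of the supports, and the translation bound (5.1). It does not use vanishing moments or differentiability, nor any arithmetic relation between the sampling grid and the dyadic grid. This is why the two cases of Poon's theorem merge into one, and why the extra restrictions on the sampling density disappear.
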